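# Optimal Size Bounds for Polynomial Maps and Matrix Inversion with Deep ReLU Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Deep rectified linear unit (ReLU) feedforward neural networks (FNNs) approximate polynomials exponentially fast: each further bit of accuracy costs a bounded number of parameters. The standard constructions spend one subnetwork on every multiplication, whereas the available lower bounds see at most the number of variables. Which quantity governs the cost per bit? Do gradients cost more than values? We prove that every polynomial map of degree $k$ in $d$ variables costs $O(d\log k)$ parameters per bit, whatever its arithmetic complexity and its number of outputs. This holds uniformly for values and gradients, with bounded weights, for FNNs with skip connections. For every quadratic map we determine the cost per bit up to an absolute constant, in both Lebesgue and Sobolev norms, and the two costs can differ by an arbitrarily large factor. In particular, multiplying $n\times n$ matrices costs $\Theta(n^2)$ parameters per bit, and we prove the same for inversion. The main tool is a polarization formula that multiplies a whole vector by a scalar at the asymptotic price of one scalar product.

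## I. Introduction

### A. Related Works

Yarotsky [1], building on the sawtooth functions of Telgarsky [2], approximated the product of two numbers to accuracy $\varepsilon$ with $O(\log(1/\varepsilon))$ parameters. Liang and Srikant [3] gave a digit-by-digit construction that also uses step units. Gühring, Kutyniok, and Petersen [4] showed that the gradient can be approximated at the same order of cost. These product networks underlie much of deep approximation theory, including the theory for analytic functions [5], [6].

Substituting a product network into an arithmetic circuit with $R$ multiplications costs $O(R)$ parameters per bit. This gives $O(mn)$ for the product of an $m\times n$ matrix and a vector, in both Lebesgue and Sobolev norms [7]. For multiplying and inverting $n\times n$ matrices, Kutyniok, Petersen, Raslan, and Schneider [8] obtained networks of size cubic in $n$. Romera and Bárcena-Petisco [9] improved them with Strassen's algorithm. The recently announced bound $\omega\le 9/4$ on the matrix multiplication exponent [10] yields $n^{9/4+o(1)}$ parameters per bit in the same way. Even $\omega=2$ would yield only $n^{2+o(1)}$.

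### B. Motivation and Context

Lower bounds for a fixed smooth target come from counting linear regions [1], [3], [11]. In $d$ variables this method cannot give more than $O(d)$ neurons per bit. On the other hand, a parameter count as in [12] shows that a general polynomial of fixed degree $k\ge3$ needs $\Omega(d^{k/2})$ multiplications.

The constant in the exponential convergence rate is therefore undetermined by an arbitrarily large power of the dimension. We know of no published result that closes this gap, even for matrix multiplication. We close it by improving the upper bound.

### C. Contributions

1. We construct an FNN that multiplies $m$ real numbers by a common $b$-bit number using $O(b)$ parameters, plus a term that depends only on $m$.
2. We deduce a cost of $O(d\log k)$ per bit for polynomial and pole-free rational maps. For a general polynomial of fixed degree this is optimal.
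3. We determine the order of the cost per bit for every quadratic map and for matrix inversion.

The table lists the resulting costs per bit as $\varepsilon\to0$.

| Target | One subnetwork per multiplication | Optimal in $L^\infty$ | Optimal in $W^{1,\infty}$ |
|---|---|---|---|
| General polynomial of fixed degree $k\ge3$ | $\Omega(d^{k/2})$ | $\Theta(d)$ | $\Theta(d)$ |
| General quadratic map $\mathbb R^d\to\mathbb R^d$ | $\Theta(d^2)$ | $\Theta(d)$ | $\Theta(d)$ |
| Matrix product or inverse | $n^{\omega+o(1)}$ | $\Theta(n^2)$ | $\Theta(n^2)$ |
| Matrix-vector product | $\Theta(mn)$ | $\Theta(n)$ | $\Theta(mn)$ |

Sec. II fixes the model, Sec. III formulates the problem, and Sec. IV states the results. Sec. V works through an example, Sec. VI gives applications, and Sec. VII concludes. Proofs are in the appendices.

*Notation:* Logarithms have base two. Throughout, $0<\varepsilon<1/2$ and $L:=\log(1/\varepsilon)$. We write $\rho(t):=\max\{t,0\}$, $[n]:=\{1,\dots,n\}$, $Q_d:=[-1,1]^d$, and $G_b:=2^{-b}\mathbb Z\cap[-1,1]$. For an index set $U$, $s^U:=\prod_{i\in U}s_i$. Constants in $O(\cdot)$ are absolute unless a subscript shows a dependence.

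## II. Preliminaries

### A. The Network Model

**Definition 1.** As in [1], [4], an FNN $\Phi$ is an ordered list of hidden neurons. Each applies $\rho$ to an affine function of the inputs and the earlier neurons. Each output is an affine function of the inputs and neurons. We denote the number of hidden neurons by $\mathcal N(\Phi)$. The *size* $\mathcal M(\Phi)$ is the number of nonzero weights and biases. A construction is *tame* if all its weights and biases are bounded by an absolute constant.

After deleting neurons that vanish identically, $\mathcal N(\Phi)\le\mathcal M(\Phi)$. We freely use linear units, since replacing all of them through $t=\rho(t)-\rho(-t)$ changes the size by a constant factor. Sizes then add under composition and parallelization. Absolute values, and minima and maxima of two numbers, have size $O(1)$. Multiplication by $2^j$ has a tame realization of size $O(j)$.

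The next four lemmas are versions of standard tools [1]–[4], [13], [14]. In them, $b\ge1$ is an integer and $\delta:=2^{-b}$.

**Lemma 1 (Reading a number).** *Tame FNNs of size $O(b)$ perform the following tasks.*

1. *Given $t\in\delta\mathbb Z\cap[0,1)$, output its $b$ binary digits.*
2. *For a fixed color $a\in\{0,\dots,7\}$, given $y\in[-1,1]$, output $\lambda_a(y)$, $\sigma_a(y)$, and $\xi_a(y)$, where*
$$\lambda_a(y)=\rho\big(1-\operatorname{dist}(y,\delta(a+8\mathbb Z))/\delta\big).$$
*Whenever $\lambda_a(y)>0$, the number $\xi_a(y)\in G_b$ is the point of $\delta(a+8\mathbb Z)$ nearest to $y$, and $\sigma_a(y)=(y-\xi_a(y))/\delta$.*

**Lemma 2 (One exact product).** *A tame FNN of size $O(b)$ maps every $(\xi,v)\in G_b\times[-1,1]$ to $\xi v$. It maps $(\xi,0)$ to $0$ for every real $\xi$.*

**Lemma 3 (Repeated squaring).** *For $J\ge0$, a tame FNN of size $O((J+1)b)$ computes functions $y_0,\dots,y_J:[-1,1]\to[-1,1]$ such that*
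$$\operatorname{Lip}(y_j)\le2^j,\qquad \sup|y_j-x^{2^j}|\le2^j\delta,\qquad \operatorname{Lip}(y_j-x^{2^j})\le2\cdot4^j\delta .$$

**Lemma 4 (Cells).** *The input space of an FNN $\Phi$ is partitioned into at most $2^{\mathcal N(\Phi)}$ convex cells, on each of which $\Phi$ is affine.*

*Proof.* See Appendix A for all four lemmas.

### B. Function Norms

The $L^p$ norm of a vector-valued function is the largest $L^p$ norm of a component. The $W^{1,p}$ norm also takes the maximum over all first partial derivatives. Vectors carry the maximum norm unless otherwise indicated, and $\operatorname{Lip}$ refers to this norm. We prove Sobolev upper bounds in the norm
$$\|f\|_*:=\max\{\sup\|f\|,\ \operatorname{Lip}(f)\}\ \ge\ \|f\|_{W^{1,\infty}} .$$

## III. Polynomial Map Approximation

### A. Problem Motivation

Consider the $m$ products $xv_1,\dots,xv_m$. A digit-by-digit multiplier reads the $L$ leading bits of $x$ and lets each bit switch a copy of each $v_l$ on or off. The reading is shared, but there are $mL$ switches. Since a neuron can switch only one linear combination of the $v_l$, this count looks unavoidable. We show that $O(L)$ switches suffice when $L$ is large. All monomials containing a given variable can then share the cost of that variable.

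### B. Problem Formulation

Let $F$ be a non-affine polynomial map on $Q_d$, with any number of outputs and of degree at most $k\ge2$. For a norm $X$, define
$$M_X(F,\varepsilon):=\min\{\mathcal M(\Phi):\|\Phi-F\|_X\le\varepsilon\}.$$
We seek the order of the *cost per bit* $M_X(F,\varepsilon)/L$ as $\varepsilon\to0$. Two invariants will appear:
$$h(F):=\max_{x,c}\ \operatorname{rank}\nabla^2(c^TF)(x),\qquad g(F):=\max_x\ \operatorname{rank}D(DF)(x).$$
In the second, the Jacobian $DF$ is regarded as a vector-valued function of $x$. We have $1\le h(F)\le g(F)\le d$. Since minors are polynomials, both maxima are attained in the interior of $Q_d$.

We call $F$ *normalized* if the absolute values of the coefficients of each component sum to at most one. We write $\nu$ for the total number of nonzero coefficients. A monomial that appears in several components counts as one monomial.

Our upper bounds contain an overhead $E(m)$ that does not depend on $\varepsilon$. **Each holds in both of the following versions:**
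$$E(m):=\begin{cases}m^2\log(2m)&\text{with arbitrary weights},\\[2pt](2q)^q,\ \ q:=2\lceil\log(2m)\rceil,&\text{with a tame FNN}.\end{cases}$$
The second overhead is $m^{O(\log\log m)}$ for large $m$.

## IV. The Developed Size Bounds

### A. Size Bounds in Lebesgue Norms

All upper bounds rest on the following proposition.

**Proposition 1 (Shared multiplication).** *For integers $b,m\ge1$, there are an FNN $\Gamma_{b,m}$ of size $O(b+E(m))$ and functions $\mu_1,\dots,\mu_m:G_b\to[-1,1]$ with $|\mu_l(\xi)-\xi|\le2^{-b}$ such that*
$$\Gamma_{b,m}(\xi,v)=(\mu_1(\xi)v_1,\dots,\mu_m(\xi)v_m)\qquad(\xi\in G_b,\ v\in Q_m),\tag{1}$$
$$\Gamma_{b,m}(\xi,0)=0\qquad(\xi\in\mathbb R).\tag{2}$$
*In the tame version, $\mu_l(\xi)=\xi$.*

*Proof.* See Appendix B.

**Remark 1.** There is also a saving when $b$ is small compared with $m$. For $b\ge2$, apply the first version to groups of $\lceil\sqrt{b/\log b}\,\rceil$ coordinates. The size becomes $O(b+m\sqrt{b\log b})$, in place of the usual $O(mb)$.

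**Theorem 1.**

1. *Let $F(x,w)$ be normalized and affine in $w$, where $x\in Q_r$ and $w\in Q_{d-r}$. The case $r=d$ is allowed. Suppose each $x_i$ occurs in at most $\Delta$ monomials. Then some FNN satisfies $\|\Phi-F\|_{L^\infty}\le\varepsilon$ and*
$$\mathcal M(\Phi)=O\big(r\log k\,(L+\log k+E(\Delta))+\nu\big).$$
2. *For every $F$ and $1\le p\le\infty$, an FNN with $\|\Phi-F\|_{L^p}\le\varepsilon$ has $\mathcal N(\Phi)\ge\frac12h(F)L-O_F(1)$.*

*Proof.* See Appendix C.

**Corollary 1.** *For every quadratic map $F$ and $1\le p\le\infty$,*
$$\tfrac12h(F)L-O_F(1)\ \le\ M_{L^p}(F,\varepsilon)\ \le\ O(h(F)L)+O_F(1).$$

*Proof.* See Appendix E.

### B. Size Bounds in Sobolev Norms

**Theorem 2.**

1. *Let $F$ be normalized, with each variable occurring in at most $\Delta$ monomials. Then some FNN satisfies $\|\Phi-F\|_*\le\varepsilon$ and*
$$\mathcal M(\Phi)=O\big(d\log k\,(L+\log k+E(8^k\Delta))+\nu\big).$$
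2. *For every $F$ and $1\le p\le\infty$, an FNN with $\|\Phi-F\|_{W^{1,p}}\le\varepsilon$ has $\mathcal N(\Phi)\ge g(F)L-O_F(1)$.*

*Proof.* See Appendix D.

**Remark 2.** After rescaling, every polynomial map has tame approximants of size $O(dL\log k)+O_F(1)$. A general polynomial has a nonsingular Hessian somewhere, so $h(F)=g(F)=d$. Its cost per bit is therefore $\Theta(d)$ for fixed $k$, in all the norms considered.

**Corollary 2.** *For every quadratic map $F$ and $1\le p\le\infty$,*
$$g(F)L-O_F(1)\ \le\ M_{W^{1,p}}(F,\varepsilon)\ \le\ O(g(F)L)+O_F(1).$$

**Corollary 3.** *Let $n\ge2$ and $F(X,Y)=XY$ for $X,Y\in[-1,1]^{n\times n}$. Then*
$$n^2\log\frac1{16n^5\varepsilon}\ \le\ M_{L^\infty}(F,\varepsilon)\ \le\ M_{W^{1,\infty}}(F,\varepsilon)\ =\ O(n^2L+n^4\log n).$$
*Both sizes are thus $\Theta(n^2L)$ whenever $L\ge5n^2\log n$.*

*Proof.* See Appendix E for both corollaries.

The bounds extend to maps that involve division.

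**Theorem 3.**

1. *Let $0<\gamma<1$. On $\{A\in\mathbb R^{n\times n}:\|A\|_2\le1-\gamma\}$, a tame FNN of size $O(n^2L)+O_{n,\gamma}(\log 2L)$ approximates $(I-A)^{-1}$ within $\varepsilon$ in $\|\cdot\|_*$. For $n\ge3$, uniform error $\varepsilon$ requires at least $\lfloor n/3\rfloor^2L-O_{n,\gamma}(1)$ neurons.*
2. *Let $F=P/P_0$, where $P$ is a polynomial map, $P_0$ is a polynomial without zeros on $Q_d$, and both have degree at most $k$. A tame FNN of size $O(dL\log k)+O_F(\log2L)$ approximates $F$ within $\varepsilon$ in $\|\cdot\|_*$.*

*Proof.* See Appendix F.

## V. A Worked Example

The saving is already visible for $m=2$. Arrange $K^2$ bits in a square, with $0\le i,j<K$, so that
$$t=\sum_{i,j}z_{ij}a_ib_j,\qquad a_i=2^{-i},\quad b_j=2^{-Kj}.$$
Let each bit operate one switch, $u_{ij}:=z_{ij}(a_iv_1+b_jv_2)$. Then
$$tv_1=\sum_{i,j}b_ju_{ij}-\sum_jb_j^2\Big(\sum_iz_{ij}\Big)v_2,\qquad tv_2=\sum_{i,j}a_iu_{ij}-\sum_ia_i^2\Big(\sum_jz_{ij}\Big)v_1 .$$
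The corrections depend only on the row and column sums, which have $O(K\log K)$ bits in total. Both products therefore use $K^2+O(K\log K)$ switches instead of $2K^2$. Appendix B places the digits in an array of higher dimension to handle $m$ products.

## VI. Applications

*1) Matching gradients.* Sobolev training [15] fits derivatives as well as values. For $F(W,x)=Wx$ with $W\in\mathbb R^{m\times n}$, each nonzero form $c^TWx$ has Hessian rank $2n$, while $DF$ determines all the inputs. Hence $h(F)=2n$ and $g(F)=n(m+1)$. At high accuracy, matching the Jacobian thus requires a network $\Theta(m)$ times larger than matching the values. Theorem 2 also shows that the Sobolev construction of [7] has the optimal order of cost per bit.

*2) Parametric equations.* A discretized equation with affine parameter dependence has the solution map $y\mapsto(A_0+\sum_{i=1}^dy_iA_i)^{-1}f$, with $n\ge2$ unknowns [8]. Suppose the matrix is invertible on $Q_d$. Cramer's rule and Theorem 3 give $O(d\log n)$ parameters per bit. The lower-order term can still grow quickly with $n$ and $d$.

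*3) Emulating multiplicative architectures.* A network with $d$ inputs and $\ell$ layers of square activations or bilinear gates computes a polynomial of degree at most $2^\ell$. A ReLU FNN reproduces its values and Jacobian with $O(d\ell)$ parameters per bit. The width of the original network affects only the additive term.

## VII. Concluding Remarks and Research Outlook

For general polynomials of fixed degree, for all quadratic maps, and for matrix inversion, region counting gives the correct order of the cost per bit. The number of multiplications affects only lower-order terms.

The results are sharp at high accuracy. They do not determine the optimal size when $L$ is small compared with the overhead, and they imply nothing about $\omega$. The constructions use skip connections, and we make no claim for strictly layered networks. It remains open whether the factor $\log k$ is necessary, and whether $h$ and $g$ determine the cost for degenerate maps of degree three or more.

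## Appendix A: Proofs of the Standard Tools

### A. Proof of Lemma 1

Let $Z_1$ be the $1$-periodic function equal to $1-4|t|$ on $[-\frac12,\frac12]$. Put $Z_2(t):=Z_1(t-\frac14)$ and $Z:=(Z_1,Z_2)$. Then $Z(t+\frac14)=(-Z_2(t),Z_1(t))$, and $Z(t)=(1-4t,4t)$ on $[0,\frac14]$. Checking on this interval and shifting by $\frac14$ gives, for all $t$,
$$\|Z(t)\|_1=1,\qquad Z(t+\tfrac12)=-Z(t),$$
$$Z(2t)=\big(2|Z_1|-1,\ |Z_1+Z_2|-|Z_1-Z_2|\big)(t).$$
On $[-1,1]$, $Z$ has a network of size $O(1)$. Hence a tame FNN of size $O(b)$ computes $Z(2^jt)$ for all $0\le j\le b$.

For part 1, write $t=\sum_{j=1}^bz_j2^{-j}$ and let $f_j$ be the fractional part of $2^jt$. Then $f_b=0$ and $f_{j-1}=(z_j+f_j)/2$. Therefore $Z(2^{j-1}t)=(-1)^{z_j}Z(f_j/2)$, which gives
$$z_j=\tfrac12\|Z(2^{j-1}t)-Z(f_j/2)\|_1 .$$
Computing $z_j$ and $f_{j-1}$ for $j=b,\dots,1$ costs $O(1)$ per step. This order of decoding is borrowed from phase estimation [16], and it keeps the weights bounded.

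For part 2, put $\theta:=2^b(y-a\delta)/8$ and define
$$\lambda_a:=\rho(2Z_1(\theta)-1),\qquad \sigma_a:=2Z_2(\theta),\qquad \xi_a:=y-\delta\sigma_a .$$
Write $y=\xi+\delta\sigma$ with $\xi\in\delta(a+8\mathbb Z)$ and $|\sigma|\le4$. Then $Z_1(\theta)=1-|\sigma|/2$, and $Z_2(\theta)=\sigma/2$ if $|\sigma|\le2$. Finally, $|\sigma|<1$ implies $\xi\in G_b$, because $\pm1\in\delta\mathbb Z$. ∎

### B. Proof of Lemma 2

Extract the $b+2$ digits $z_j$ of $(\xi+2)/4$. The switch
$$\rho(v+z-1)-\rho(-v+z-1)$$
equals $zv$ for $z\in\{0,1\}$ and $|v|\le1$. It vanishes at $v=0$ for every real $z$. Use these switches to output $4\sum_j2^{-j}z_jv-2v$. ∎

### C. Proof of Lemma 3

Let $\psi$ be the piecewise linear interpolant of $x^2$ on $G_b$. By [1, Proposition 2],
$$\psi(x)=|x|-\sum_{j=1}^b4^{-j}T^{\circ j}(|x|),\qquad T(t):=1-|2t-1|,$$
which is a tame FNN of size $O(b)$. It maps $[-1,1]$ into $[0,1]$ and satisfies $\operatorname{Lip}(\psi)\le2$ and $\|\psi-x^2\|_*\le\delta$.

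Put $y_j:=\psi^{\circ j}$ and $p_j:=x^{2^j}$, so that both are $2^j$-Lipschitz. We have
$$y_j-p_j=(\psi-x^2)\circ y_{j-1}+(y_{j-1}-p_{j-1})(y_{j-1}+p_{j-1}).$$
The uniform errors satisfy $e_j\le\delta+2e_{j-1}$, so $e_j\le(2^j-1)\delta$. The Lipschitz constants of the errors satisfy
$$e_j'\le2^{j-1}\delta+2e'_{j-1}+2^je_{j-1}\le2e'_{j-1}+4^j\delta,$$
so $e_j'\le2\cdot4^j\delta$. ∎

### D. Proof of Lemma 4

Fix the set of neurons whose preactivations are positive. By induction along the list of neurons, each preactivation is then a fixed affine function of the input. The inputs that produce this pattern form an intersection of open and closed half-spaces. ∎

## Appendix B: Proof of Proposition 1

Put $t:=(\xi+2)/4$. For an integer $D\ge1$ chosen below, let $\beta:=\lceil(b+2)/D\rceil$. Grouping the bits supplied by Lemma 1 gives, with size $O(b)$,
$$t=\sum_{j=0}^{D-1}d_j2^{-\beta j},\qquad d_j\in2^{-\beta}\mathbb Z\cap[0,1).\tag{3}$$

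In both constructions, each output is a linear combination of the $v_l$ and of outputs of Lemma 2 whose second arguments are linear in $v$. This gives (2). It remains to prove (1) and the size bounds.

### A. The Tame Version

We use polarization in its inclusion–exclusion form, as in Ryser's formula [17]. Sharing the correction terms is in the spirit of Pan's trilinear aggregation [18].

Let $q=2\lceil\log(2m)\rceil$. Since $\binom q{q/2}\ge2^{q/2}\ge m$, we can choose distinct sets $U_1,\dots,U_m\subset[q]$ of size $q/2$. For $s\in\mathbb R^q$, define
$$V(s):=\sum_{j=1}^mv_js^{U_j},\qquad p_l(s):=s^{[q]\setminus U_l}\,V(s).$$
The $l$-th term of $p_l$ is $v_ls_1\cdots s_q$. For $j\ne l$, the $j$-th term does not involve the variables indexed by the nonempty set $U_l\setminus U_j$. Let $s_{\setminus I}$ denote $s$ with the coordinates in $I$ set to zero. An alternating sum over $I$ cancels every term that misses a variable, so
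$$\sum_{I\subset[q]}(-1)^{|I|}p_l(s_{\setminus I})=v_l\,s_1\cdots s_q .\tag{4}$$

Take $D:=q^q$, and index the digits in (3) by $\kappa\in\{0,\dots,q-1\}^q$ through $j=\sum_i\kappa_iq^{i-1}$. For $\tau\in\{0,\dots,q-1,\star\}^q$, define the fixed point $s(\tau)\in[0,1]^q$ by
$$s_i(\tau):=\begin{cases}2^{-\beta\tau_iq^{i-1}},&\tau_i\ne\star,\\0,&\tau_i=\star.\end{cases}$$
Then (3) reads $t=\sum_\kappa d_\kappa\,s_1(\kappa)\cdots s_q(\kappa)$. Multiply (4) at $s=s(\kappa)$ by $d_\kappa$, sum over $\kappa$, and collect equal evaluation points. We obtain
$$tv_l=\sum_\tau s(\tau)^{[q]\setminus U_l}\cdot\big[c_\tau V(s(\tau))\big],\tag{5}$$
where
$$c_\tau:=(-1)^{\#\{i:\tau_i=\star\}}\sum_{\kappa:\ \kappa_i=\tau_i\text{ whenever }\tau_i\ne\star}d_\kappa .$$
The bracketed products in (5) do not depend on $l$, and there are only $(q+1)^q\le3D$ of them. The factors in front of them are fixed weights in $[0,1]$.

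Let $R$ be the power of two with $D\le R<2D$. Then $c_\tau/R\in G_{\beta+\log R}$ and $|V(s(\tau))|\le m\le R$. Lemma 2, followed by $2\log R$ doublings, computes each bracket exactly with size $O(\beta+\log R)$. We output $4tv_l-2v_l=\xi v_l$.

Each digit enters $2^q$ of the sums $c_\tau$, so these sums cost $O(2^qD)$. For each $\tau$, forming $V(s(\tau))$ and connecting the bracket to the outputs costs $O(m)$. Since $m+\log R=O(2^q)$ and $D\beta\le b+2+D$, the total size is
$$O(b+D\beta+2^qD)=O\big(b+(2q)^q\big).$$
All weights are bounded by an absolute constant.

### B. The Version with Polynomial Overhead

Here we use evaluation and interpolation, as in Toom's multiplication [19]. The repair of Reed–Solomon codes [20] similarly exploits a polynomial that has short values at many points and a long value at one point.

Take $D:=m$ and $P(z):=\sum_jd_jz^j$, so that $t=P(2^{-\beta})$. Define the distinct points
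$$\alpha_l:=2^{-\beta}+l\,m^{-3}2^{-b-3}\in[0,1],\qquad l\in[m].$$
Since $|P'|\le m^2$ on $[0,1]$, we have $|P(\alpha_l)-t|\le2^{-b-3}$.

Let $V$ be the polynomial of degree less than $m$ with $V(\alpha_l)=v_l$. The product $PV$ has degree at most $2m-2$. With the Lagrange basis $\ell_0,\dots,\ell_{2m-2}$ for the nodes $0,\dots,2m-2$,
$$P(\alpha_l)v_l=\sum_{j=0}^{2m-2}\ell_j(\alpha_l)\cdot\big[P(j)V(j)\big].$$
Each $P(j)$ is a fixed linear function of the digits and lies in $2^{-\beta}\mathbb Z\cap[0,(2m)^m]$. Each $V(j)$ is a fixed linear function of $v$. Scale both factors into $[-1,1]$ by fixed powers of two, apply Lemma 2, and undo the scaling with one weight. This computes a bracket with size $O(\beta+m\log2m)$. The linear maps cost $O(m^2)$, so the total size is $O(b+m^2\log2m)$.

Finally, put $\eta:=2^{-b-1}$ and output $\mu_l(\xi)v_l$, where $\mu_l(\xi):=(1-\eta)(4P(\alpha_l)-2)$. From $|4P(\alpha_l)-2-\xi|\le\eta$ we get $|\mu_l(\xi)|\le1$ and $|\mu_l(\xi)-\xi|\le2\eta$. ∎

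## Appendix C: Proof of Theorem 1

### A. Upper Bound

Let $\delta=2^{-b}$. We first extend Proposition 1 to scalars off the grid. For $y\in[-1,1]$ and $v\in Q_m$, define
$$\Pi(y,v)_l:=\max_{0\le a\le7}\ \min\big\{\Gamma_{b,m}(\xi_a(y),v)_l,\ 4\lambda_a(y)-1\big\}.$$
This FNN has size $O(b+E(m))$, and three observations control it.

- If $\lambda_a(y)>0$, the first entry of the minimum lies in $[-1,1]$ and is within $2\delta$ of $yv_l$.
- If $\lambda_a(y)=0$, the minimum is at most $-1$.
- Some color has $\lambda_a(y)\ge\frac12$, and for this color the minimum equals its first entry.

Consequently,
$$\Pi(y,v)\in Q_m,\qquad\|\Pi(y,v)-yv\|\le2\delta .\tag{6}$$

Let $J:=\lfloor\log k\rfloor$. By Lemma 3, compute the approximations $y_{ij}$ of $x_i^{2^j}$ for $i\in[r]$ and $0\le j\le J$. Expanding the exponents in binary gives
$$x^\alpha=\prod_{(i,j)\in I(\alpha)}x_i^{2^j},\qquad\sum_{(i,j)\in I(\alpha)}2^j\le k.\tag{7}$$

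Create one wire for each monomial $x^\alpha$ or $x^\alpha w_l$ of $F$, with initial value $1$ or $w_l$, respectively. For each pair $(i,j)$ in turn, apply a single copy of $\Pi(y_{ij},\cdot)$ to the at most $\Delta$ wires with $(i,j)\in I(\alpha)$.

By (6), all wires stay in $[-1,1]$, and this step adds at most $(2+2^j)\delta$ to the error of a wire. By (7), each final error is at most $3k\delta$. Now form the components of $F$ from the wires. Since $F$ is normalized, $b:=\lceil\log(3k/\varepsilon)\rceil$ suffices. The size is $O(r(J+1)(b+E(\Delta))+\nu)$.

### B. Lower Bound

It suffices to treat $p=1$. Put $h:=h(F)$, and choose $f=c^TF$ whose Hessian has rank $h$ at an interior point. A symmetric matrix of rank $h$ has a nonsingular principal $h\times h$ submatrix. After reordering the coordinates, there is thus a box $U\times U'\subset Q_d$ with $U\subset\mathbb R^h$ on which the Hessian $H$ in the first $h$ variables satisfies $|\det H|\ge c_0$. The constants $c_i>0$ depend only on $F$.

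Fix a point of $U'$. Let $C\subset U$ be a cell of positive volume of the restricted FNN, on which $c^T\Phi$ equals an affine function $\ell$. John's theorem [21] states that a convex body in $\mathbb R^h$ contains an ellipsoid $z+TB$ and is contained in $z+hTB$, where $B$ is the Euclidean unit ball. Applying it to $\overline C$ gives
$$\operatorname{vol}C\le(2h)^h|\det T|.\tag{8}$$

The function $u\mapsto(f-\ell)(z+Tu)$ is a polynomial of degree at most $k$ whose Hessian at $0$ is $T^TH(z)T$. All norms on such polynomials are equivalent, and the spectral norm of an $h\times h$ matrix is at least the $h$-th root of its absolute determinant. Therefore
$$\int_C|f-\ell|\ \ge\ c_1|\det T|\,\|T^TH(z)T\|_2\ \ge\ c_2|\det T|^{1+2/h}\ \ge\ c_3(\operatorname{vol}C)^{1+2/h}.$$
Sum over the at most $2^{\mathcal N(\Phi)}$ cells, apply Jensen's inequality, and integrate over $U'$. This yields $\varepsilon\ge c_4\,2^{-2\mathcal N(\Phi)/h}$. ∎

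## Appendix D: Proof of Theorem 2

### A. Upper Bound

The network $\Pi$ gives no control of derivatives. We instead apply Proposition 1 to finite element basis functions, grouped by colors as in [14].

*Step 1: Basis functions.* Let $\delta=2^{-b}$ and $J=\lfloor\log k\rfloor$. For now, regard the $y_\iota$, $\iota\in[d]\times\{0,\dots,J\}$, as independent variables in $[-1,1]$. We approximate all products $y^I$ for which $I=I(\alpha)$ comes from a nonconstant monomial of $F$ through (7). Each such $I$ has at most $k$ elements.

The Kuhn triangulation of $\mathbb R^I$ is cut out by the hyperplanes $\sigma_\iota\in\mathbb Z$ and $\sigma_\iota-\sigma_{\iota'}\in\mathbb Z$. Each simplex lies in a unit cube and has an edge in every coordinate direction. The nodal basis function at the origin is
$$\phi(\sigma)=\rho\big(1-\max\{0,\max_\iota\sigma_\iota\}+\min\{0,\min_\iota\sigma_\iota\}\big).$$
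Indeed, this function is affine on every simplex, equals one at the origin, and vanishes at the other integer points. Note that $\phi(\sigma)\le\rho(1-|\sigma_\iota|)$ for every $\iota$.

For each coloring $a\in\{0,\dots,7\}^I$, use Lemma 1 to compute
$$\phi_{I,a}(y):=\min\Big\{\min_{\iota\in I}\lambda_{a_\iota}(y_\iota),\ \phi\big((\sigma_{a_\iota}(y_\iota))_{\iota\in I}\big)\Big\}.$$
This is the sum of the basis functions $\phi((y_I-z)/\delta)$ over the nodes $z\in G_b^I$ with $z/\delta\equiv a\pmod 8$. At most one summand is nonzero at any point.

*Step 2: Shared multiplication.* Create one wire for each pair $(I,a)$, with initial value $\phi_{I,a}(y)$. For each variable $\iota$ and color $c$ in turn, collect all wires with $\iota\in I$ and $a_\iota=c$. There are at most $m:=8^k\Delta$ of them. Pad them with zeros and apply one copy of $\Gamma_{2b,m}(\xi_c(y_\iota),\cdot)$.

We claim that all wires stay in $[-1,1]$, and that a wire which starts at zero stays at zero. We argue by induction over the steps.

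- If $\lambda_c(y_\iota)>0$, then $\xi_c(y_\iota)\in G_b\subset G_{2b}$. By (1), each collected wire is multiplied by a number in $[-1,1]$.
- If $\lambda_c(y_\iota)=0$, then every collected wire started at zero and is still zero. By (2), the outputs are zero.

A wire with a positive initial value meets only the first case. Its multipliers depend only on the wire and on the active node $z$, and each is within $\delta^2$ of the corresponding coordinate of $z$. Summing the wires over $a$ therefore gives exactly
$$P_I(y)=\sum_{z\in G_b^I}\gamma_z\,\phi\big((y_I-z)/\delta\big),\qquad|\gamma_z-z^I|\le k\delta^2,$$
where the $\gamma_z$ are constants.

*Step 3: Interpolation error.* The vertices of a simplex containing $y_I$ are within $\delta$ of $y_I$. Hence $|P_I(y)-y^I|\le2k\delta$.

Inside this simplex, $\partial_\iota P_I=(\gamma_{z+\delta e_\iota}-\gamma_z)/\delta$ for one of its vertices $z$. This quotient is within $2k\delta$ of $z^{I\setminus\{\iota\}}$, which is within $k\delta$ of $\partial_\iota y^I$. Summing over $\iota\in I$ gives
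$$\|P_I-y^I\|_*\le3k^2\delta .$$

*Step 4: Substituting the powers.* Now let $y=y(x)$ be given by Lemma 3. Since $\operatorname{Lip}(y)\le k$, the error of Step 3 becomes at most $3k^3\delta$ as a function of $x$.

The difference $y(x)^{I(\alpha)}-x^\alpha$ telescopes into at most $k$ terms. Each is a function $y_{ij}-x_i^{2^j}$ times a cofactor, which by (7) is bounded by one and is $k$-Lipschitz. By Lemma 3, each term has $\|\cdot\|_*$-norm at most $2k^2\delta+k\cdot k\delta$.

Every monomial is thus approximated within $6k^3\delta$, and so is the normalized map $F$. Take $b:=\lceil\log(6k^3/\varepsilon)\rceil$.

*Size.* The powers and the copies of Lemma 1 cost $O(d(J+1)b)$. There are $8d(J+1)$ copies of $\Gamma_{2b,m}$. The at most $dm$ functions $\phi_{I,a}$ cost $O(k)$ each, and $km\le E(m)$. The output layer costs $O(\nu)$. Adding these gives the stated bound.

### B. Lower Bound

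Again it suffices to treat $p=1$. Put $g:=g(F)$. Choose $g$ entries of $DF$ that form a map $\Psi$ whose derivative has rank $g$ at an interior point. Completing $\Psi$ to local coordinates gives a neighborhood $U$ and a constant $C$ such that
$$\operatorname{vol}\{x\in U:\|\Psi(x)-z\|\le t\}\le Ct^g\qquad(z\in\mathbb R^g,\ t>0).$$

By Lemma 4, $D\Phi$ takes at most $2^{\mathcal N(\Phi)}$ values outside a null set. Choose $t$ so that $2^{\mathcal N(\Phi)}Ct^g=\frac12\operatorname{vol}U$. On at least half of $U$, one of the chosen entries then has error greater than $t$. Thus $g\varepsilon\ge\frac t2\operatorname{vol}U$. Taking logarithms finishes the proof. ∎

## Appendix E: Proofs of Corollaries 1–3

The lower bounds in Corollaries 1 and 2 are contained in Theorems 1 and 2. For the upper bounds, we may rotate the variables, scale them back into the cube, and normalize $F$. These operations change the size and $L$ by $O_F(1)$, also for tame FNNs. The same is true of passing from $p=\infty$ to finite $p$.

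*Corollary 1.* We use an argument of Flanders [22]. The Hessians of the functions $c^TF$ form a linear space of constant symmetric matrices. Choose one of maximal rank $h$, and rotate the variables so that it equals $H_0=\operatorname{diag}(P,0)$ with $P$ invertible of order $h$. Let
$$H=\begin{pmatrix}H_{11}&H_{12}\\H_{12}^T&H_{22}\end{pmatrix}$$
be any matrix in the space. Since $\operatorname{rank}(H_0+tH)\le h$, the Schur complement vanishes for small $t$:
$$tH_{22}-t^2H_{12}^T(P+tH_{11})^{-1}H_{12}=0 .$$
Dividing by $t$ and letting $t\to0$ gives $H_{22}=0$. So $F$ is affine in the last $d-h$ variables, and Theorem 1 applies with $r=h$.

*Corollary 2.* The common kernel of all the Hessians has codimension $g(F)$. After a rotation, $F$ is an affine map plus a quadratic map in $g(F)$ variables. Compute the former exactly and apply Theorem 2 to the latter.

*Corollary 3.* For the upper bound, apply Theorem 2 with arbitrary weights to $XY/n$. Use tolerance $\varepsilon/n$, with $d=2n^2$, $k=2$, $\Delta=n$, and $\nu=n^3$.

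For the lower bound, the trace of the output approximates $f=\operatorname{tr}(XY)$ within $n\varepsilon$. The Hessian $H$ of $f$ is a permutation matrix of order $h=2n^2$. If $z+TB$ is the John ellipsoid of a cell in $Q_h$, then
$$|u^THu|=|f(z+u)+f(z-u)-2f(z)|\le4n\varepsilon\qquad(u\in TB).$$
Hence $\|T^THT\|_2\le4n\varepsilon$ and $|\det T|\le(4n\varepsilon)^{h/2}$. The cells cover a cube of volume $2^h$, so (8) gives
$$2^{\mathcal N(\Phi)}\ge(4nh^2\varepsilon)^{-h/2}=(16n^5\varepsilon)^{-n^2}.\qquad∎$$

## Appendix F: Proof of Theorem 3

*Part 1, upper bound.* We run the Newton–Schulz iteration [23] and double the precision at each step. Put $\theta:=\gamma/2$. For matrix-valued Lipschitz functions of $A$, define
$$|X|_\theta:=\sup\|X\|_2+\theta\operatorname{Lip}_2(X),$$
where $\operatorname{Lip}_2$ refers to spectral norms. This norm is submultiplicative. It is equivalent to $\|\cdot\|_*$, with constants depending on $n$ and $\gamma$. Since $|A|_\theta\le1-\theta$, the function $S:=I-A$ satisfies $|S|_\theta\le2$ and $|S^{-1}|_\theta\le1/\theta$.

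Let $\kappa:=1-\theta/2$ and $u_t:=\kappa^{2^t}$. We construct FNNs $X_t$ whose residuals $R_t:=I-SX_t$ satisfy
$$|R_t|_\theta\le\kappa u_t .\tag{9}$$
For $X_0:=I$, this holds because $1-\theta\le\kappa^2$.

Assume (9) for some $t$. Then $|X_t|_\theta\le2/\theta$. So $A\mapsto(A,X_t(A))$ takes values in a box and has a Lipschitz bound, both depending only on $n$ and $\gamma$. On this box, apply Theorem 2 to the cubic map
$$(A,X)\mapsto2X-X(I-A)X$$
in $2n^2$ variables, with tolerance a small multiple $c_{n,\gamma}u_{t+1}$. Composing gives
$$X_{t+1}=2X_t-X_tSX_t+Y_t,\qquad|Y_t|_\theta\le\theta u_{t+1}/8,$$
at an additional size of $O(n^2\log(1/u_{t+1}))+O_{n,\gamma}(1)$. Since $R_{t+1}=R_t^2-SY_t$ and $\kappa\ge\frac12$,
$$|R_{t+1}|_\theta\le(\kappa^2+\theta/4)u_{t+1}\le\kappa u_{t+1}.$$
This proves (9) for all $t$.

It follows that $|X_t-S^{-1}|_\theta\le u_t/\theta$. Stop at the first $t$ for which this bound guarantees error $\varepsilon$ in $\|\cdot\|_*$. Then $\log(1/u_t)\le2L+O_{n,\gamma}(1)$ and $t=O_{n,\gamma}(\log2L)$. The numbers $\log(1/u_t)$ double at each step, so summing the sizes gives the claim.

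*Part 1, lower bound.* Restrict $A$ to matrices whose only nonzero blocks are $cX$ in position $(1,2)$ and $cY$ in position $(2,3)$. Here $c=(1-\gamma)/n$, and $X,Y$ have order $\lfloor n/3\rfloor$ with entries in $[-1,1]$. These matrices lie in the domain. Since $A^3=0$, block $(1,3)$ of $(I-A)^{-1}$ is $c^2XY$. Theorem 1 applies with $h=2\lfloor n/3\rfloor^2$.

*Part 2.* Scale the numerator and denominator so that $2\gamma\le P_0\le1$ for some $\gamma\in(0,\frac12]$. Compose three FNNs, each with tolerance $\eta\le\gamma$:

1. an approximation of $1-P_0$, from Theorem 2;
2. an approximation of $a\mapsto(1-a)^{-1}$ on $|a|\le1-\gamma$, from part 1 with $n=1$;
3. an approximation of $(x,y)\mapsto yP(x)$ on $Q_d\times[-2/\gamma,2/\gamma]$, from Theorem 2.

The range of each stage lies in the domain of the next. Suppose $\widetilde\Psi$ approximates $\Psi$, and $\widetilde K$ approximates a smooth map $K$ on a compact convex set containing both ranges. Then
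$$\widetilde K\circ\widetilde\Psi-K\circ\Psi=(\widetilde K-K)\circ\widetilde\Psi+\Big(\int_0^1DK\big(\Psi+s(\widetilde\Psi-\Psi)\big)\,ds\Big)(\widetilde\Psi-\Psi).$$
In both of our compositions, $\widetilde\Psi$ and the integral have $\|\cdot\|_*$-norm $O_F(1)$. The total error is therefore $O_F(\eta)$ in $\|\cdot\|_*$. Taking $\eta$ to be a sufficiently small multiple of $\varepsilon$ completes the proof. ∎
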